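# Optimal Integration of a Partial Model into Model Free Reinforcement Learning by a Scalar Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent may know some ratios between transition probabilities without knowing the rest of its environment. Tamar, Di Castro and Meir (2012) proved that averaging each update over the known transitions lowers the asymptotic mean squared error of table based TD(0), and left function approximation open. We obtain an improvement theorem for arbitrary linear features, and for a class of nonlinear iterations, by using the model differently. The sampled update is kept, and is multiplied by a scalar weight that is learned online. One sequence of weights serves all the iterations in the class, and for TD(0) it attains the smallest noise covariance that the partial model allows. If the model is wrong, the first order error is that of the model free algorithm. A variant with memory linear in the number of features is, for a correct model, never worse to first order than either the model free algorithm or the earlier method. We also show that no memoryless modification of the update can give our guarantee.

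**Keywords:** reinforcement learning, temporal difference, stochastic approximation, partial model, control variates, local minimax optimality

## 1. Introduction

Model free Reinforcement Learning (RL) algorithms adjust a parameter after every observed transition. They are cheap to run, but they ignore whatever is known about the dynamics in advance. Model based algorithms can use such knowledge, at the price of estimating and solving a complete model. It is natural to ask how much of the statistical benefit can be had without paying this price.

Tamar et al. (2012) studied this question when, at each state, the ratios between the probabilities of certain successors are known. Their *Integrated Partial Model* (IPM) iteration replaces an update by its average over the known set whenever the next state falls in that set. Their main result (their Theorem 8) concerns table based TD(0) with a small constant step size $\varepsilon$. It states that IPM lowers the asymptotic Mean Squared Error (MSE), to first order in $\varepsilon$, if the value function has positive variance on some known set of positive probability. The proof needs updates at different times to be uncorrelated. This fails under Function Approximation (FA), a case they supported by simulation and deferred.

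In this work we introduce the *Calibrated Partial Model* (CPM) iteration, and strengthen that theorem as follows. All constant step size comparisons are to first order in $\varepsilon$.

1. **Generality.** CPM is at least as accurate as both the model free algorithm and IPM, in every direction of the parameter space, and the gains are explicit. This holds for TD(0) with any linearly independent features, and for nonlinear iterations such as Q-learning (Theorem 9). In the table based case we recover the gain found by Tamar et al.
2. **Optimality.** For TD(0), averaged CPM iterates attain the local minimax risk of the partial model, with the exact constant. No estimator, model based or not, does better in this sense (Theorem 10).
3. **Robustness.** With any fixed incorrect model, CPM has the error of the model free algorithm (Theorem 11).

A change of method is unavoidable. With FA, IPM can be worse than TD(0) (Proposition 12). Moreover, there are two chains on which CPM gains an arbitrarily large factor, while every memoryless rule fails to gain on at least one of them (Proposition 13).

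### 1.1 An Informal Sketch of the Method

Suppose that a known transition has recently occurred more often than the model predicts. Then that transition is overrepresented in the data, and so are the states that tend to follow it. IPM corrects the first effect only. We correct both, by slightly shortening the steps taken during and shortly after the next occurrences of the transition. An auxiliary vector records the recent imbalances, and a scalar trace carries the correction forward in time. Summed along the trajectory, these small corrections subtract the optimal control variate, although the algorithm never computes it.

### 1.2 Related Work

The first order error of ordinary stochastic approximation with Markov noise is well understood, and we use the standard Poisson equation technique (Benveniste et al., 1990); see Zhang and Xie (2026) for recent steady state results. Martingale control variates based on this equation were developed by Henderson and Glynn (2002). Kim and Henderson (2007) and Dellaportas and Kontoyiannis (2012) estimate control variate coefficients for a given integrand. Delmas and Jourdain (2009) showed that conditional averaging can increase the variance of the Metropolis–Hastings algorithm, and that the Poisson solution gives the right correction. Our Lemma 1 and Proposition 12 are counterparts of their observations.

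Efficiency bounds for Markov chains were obtained by Greenwood and Wefelmeyer (1995), under constraints by Müller et al. (2001), and for known recursions with unknown driving noise by Fan and Glynn (2026). The estimators that exploit the side information in the last two works are batch procedures. Khamaru et al. (2021) and Mou et al. (2024) study local minimax optimality of policy evaluation without a partial model. Our lower bound follows the usual argument of this literature. The new point is that a scalar online correction attains it.

Control variates can be written as sample weights that do not depend on the integrand. This idea is familiar from survey calibration (Deville and Särndal, 1992) and from simulation (Glynn and Szechtman, 2002). Our auxiliary recursion is a leaky least mean squares version of such weights, and our trace resembles the discounted score of Baxter and Bartlett (2001).

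Within RL, the closest weighting method is that of Pavse et al. (2020), who reweight batch TD(0) by the ratio of known to empirical action probabilities. Pan and Schölkopf (2026) analyze control variates for table based TD with phased sampling. Hemo et al. (2026) use a simulator as a control variate, and analyze the gradient variance for independent samples. None of these three works treats the error of an online iteration with FA along one Markov trajectory.

### 1.3 Organization

Section 2 identifies the optimal covariance in the simpler problem of estimating a stationary mean. Section 3 presents the algorithm, and Section 4 proves its performance guarantees. Section 5 treats incorrect models, Section 6 gives two examples, and Section 7 discusses limitations. Two moment bounds and the minimax argument are proved in the appendices.

## 2. Estimation of a Stationary Mean with Partial Knowledge

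Let $(x_n)$ be an ergodic (irreducible and aperiodic) Markov chain on a finite set $\mathcal X$, with transition matrix $P$ and stationary distribution $\pi$. For a scalar, vector or matrix valued function $D(x,y)$, write

$$D_n=D(x_n,x_{n+1}),\qquad \langle D\rangle=\sum_{x,y}\pi(x)P(y|x)D(x,y).$$

Call $D$ *centered* if $\sum_yP(y|x)D(x,y)=0$ for every $x$.

A *partial model* specifies, for each $x$, a partition of $\mathcal X$ into blocks, and numbers $q(y|x)\ge0$ that sum to one over each block. Let $K(x,y)$ be the block containing $y$. We say that $P$ is *compatible* with the model if

$$P(y|x)=P(K(x,y)\,|\,x)\,q(y|x)\quad\text{for all }x,y.$$

The model of Tamar et al. has one known set $K_x$ for each state, and all its other blocks are singletons. Define

$$(\mathrm E_KD)(x,y)=\sum_{y'\in K(x,y)}q(y'|x)D(x,y').$$

For compatible $P$, this is the conditional expectation given $x$ and the block of $y$. It is therefore an orthogonal projection, and it preserves conditional means given $x$. The covariance that it removes is

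$$\mathcal V[D]\triangleq\langle(D-\mathrm E_KD)(D-\mathrm E_KD)^T\rangle=\sum_x\pi(x)\sum_KP(K|x)\,\mathrm{Cov}_K[D(x,\cdot)],$$

where $\mathrm{Cov}_K$ is the covariance under $q(\cdot|x)$ on the block $K$.

Correlations in time are described by the Poisson equation. Set

$$g_D(x)=\sum_yP(y|x)D(x,y)-\langle D\rangle,\qquad h_D=\sum_{j\ge0}P^jg_D,$$

and define $\xi_D$ by

$$D(x,y)=\langle D\rangle+\xi_D(x,y)+h_D(x)-h_D(y).\tag{1}$$

The series converges geometrically and $h_D-Ph_D=g_D$, so $\xi_D$ is centered. The maps $D\mapsto h_D$ and $D\mapsto\xi_D$ are linear and bounded. The second one fixes centered functions and annihilates functions of the form $v(x)-v(y)$. By (1), the time average of $D_n$ has asymptotic covariance $\langle\xi_D\xi_D^T\rangle$.

Fix a vector valued $f$ with $\langle f\rangle=0$, and write $g=g_f$, $h=h_f$, $\xi=\xi_f$ and $h'(x,y)=h(y)$. We compare three matrices:

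$$\Sigma=\langle\xi\xi^T\rangle,\qquad \Sigma^K=\langle\xi_{\mathrm E_Kf}\,\xi_{\mathrm E_Kf}^T\rangle,\qquad \Sigma^*=\langle(\mathrm E_K\xi)(\mathrm E_K\xi)^T\rangle.$$

The first belongs to the sample average, and the second to its IPM version. The third is our target.

**Lemma 1** *If $P$ is compatible, then $\xi_{\mathrm E_Kf}=\xi-(f-\mathrm E_Kf)$, and*

$$\Sigma=\Sigma^*+\mathcal V[f+h'],\qquad \Sigma^K=\Sigma^*+\mathcal V[h'].$$

**Proof** The function $f-\mathrm E_Kf$ is centered, which gives the first claim. Since $\mathrm E_K$ fixes functions of $x$ alone,

$$\xi=\mathrm E_K\xi+(I-\mathrm E_K)(f+h'),\qquad \xi_{\mathrm E_Kf}=\mathrm E_K\xi+(I-\mathrm E_K)h'.$$

Both decompositions are orthogonal. ■

Thus IPM changes the covariance by a difference of two positive semidefinite matrices, which need not have a sign. To reach $\Sigma^*$ one should subtract $(I-\mathrm E_K)(f+h')$ from $f$. The difficulty is that $h$ depends on the unknown part of $P$.

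## 3. A Stochastic Approximation Algorithm with Calibrated Weights

We now describe the class of algorithms under study, and then the weights.

### 3.1 Preliminaries

#### 3.1.1 Notation

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\|Y\|_p=(\mathrm E|Y|^p)^{1/p}$, and $\preceq$ for the positive semidefinite order. Let $\mathcal F_n=\sigma(x_0,\dots,x_n)$. A martingale difference $M_n$ is $\mathcal F_{n+1}$-measurable and has $\mathrm E[M_n|\mathcal F_n]=0$. For such a sequence and $p\ge2$, the inequalities of Burkholder (Hall and Heyde, 1980) and Minkowski give

$$\Big\|\sum_kM_k\Big\|_p^2\le C_p\sum_k\|M_k\|_p^2.\tag{2}$$

The initial parameter $\theta_0$ is deterministic, and $\varepsilon$ is always assumed sufficiently small. Positive constants $C$ and $a$, and those in $O(\cdot)$, may depend on the problem and on $\theta_0$, but not on $\varepsilon$ or $n$.

#### 3.1.2 Stochastic Approximation

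The model free iteration is

$$\theta_{n+1}=\theta_n+\varepsilon F_n(\theta_n),\qquad F_n(\theta)=F(\theta,x_n,x_{n+1})\in\mathbb R^L.\tag{3}$$

The IPM iteration is (3) with $\mathrm E_KF$ in place of $F$. Let $\bar g(\theta)=\langle F(\theta)\rangle$.

**Assumption 2** *The function $F$ is globally Lipschitz in $\theta$. There is a point $\theta^*$ such that every solution of $\dot\vartheta=\bar g(\vartheta)$ satisfies*

$$|\vartheta(t)-\theta^*|\le Ce^{-at}|\vartheta(0)-\theta^*|.$$

*There is a matrix $A$, whose eigenvalues have negative real parts, such that $|\bar g(\theta)-A(\theta-\theta^*)|\le C|\theta-\theta^*|^2$.*

The main example is TD(0) with discount $\gamma\in(0,1)$, reward $r$, and a feature matrix $\Phi$ of full column rank:

$$F(\theta,x,y)=\phi(x)\big(r(x)+\gamma\phi(y)^T\theta-\phi(x)^T\theta\big).\tag{4}$$

Here $\bar g$ is affine with $A=\Phi^T\mathrm{diag}(\pi)(\gamma P-I)\Phi$, and $A+A^T$ is negative definite (Bertsekas and Tsitsiklis, 1996, Lemma 6.6).

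Another example is table based discounted Q-learning, when a fixed behavior policy gives an ergodic chain of state-action pairs and the optimal actions are unique. For $0<t\le1$, the map $\theta\mapsto\theta+t\bar g(\theta)$ contracts the maximum norm by the factor $1-t(1-\gamma)\min_x\pi(x)$. Passing to the limit in the Euler scheme gives exponential stability. The quadratic bound holds because $\bar g$ is Lipschitz, and affine near $\theta^*$.

From now on, the notation of Section 2 refers to $f=F(\theta^*)$.

### 3.2 The Calibrated Partial Model Iteration

**Definition 3** *A dictionary is a bounded function $c(\theta,x,y)\in\mathbb R^m$, Lipschitz in $\theta$, with $\mathrm E_Kc(\theta)=0$ for every $\theta$.*

Two dictionaries are of special interest. Both can be computed without knowing $P$.

- The *complete* dictionary has a coordinate $\mathbf 1_{(i,j)}-\mathrm E_K\mathbf 1_{(i,j)}$ for each transition $(i,j)$ whose block is not a singleton. Here $\mathbf 1_{(i,j)}$ is the indicator of that transition.
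- The *compact* dictionary is $c(\theta)=(F(\theta)-\mathrm E_KF(\theta))/(1+|\theta|)$. It has $m=L$.

Write $c_n=c(\theta_n,x_n,x_{n+1})$. Starting from $w_0=0$ and $z_{-1}=0$, the CPM iteration is

$$\begin{aligned}
s_n&=w_n^Tc_n,\\
z_n&=(1-\delta)z_{n-1}+s_n,\\
\eta_n&=z_n\,\mathbf 1\{|z_n|\le\delta,\ |w_n|\le\delta\},\\
w_{n+1}&=(1-\alpha\delta)w_n+\alpha(1-s_n)c_n,
\end{aligned}\tag{5}$$

$$\theta_{n+1}=\theta_n+\varepsilon(1-\eta_n)F_n(\theta_n).\tag{6}$$

With the complete dictionary, (5) involves neither $F$ nor $\theta_n$. The same weights can then serve any number of algorithms running on one trajectory, and no additional evaluations of $F$ are needed. The extra memory is the size of the partial model. The extra arithmetic per step is $O(K_{\max})$, where $K_{\max}$ is the largest block size. Indeed, $c_n$ has at most $K_{\max}$ nonzero entries, the factor $1-\alpha\delta$ can be stored as a common scale, and $|w_n|^2$ can be updated incrementally.

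With the compact dictionary, the extra memory is $O(L)$, and a step costs $O(L)$ more than an IPM step.

### 3.3 Choice of Step Sizes

The vector $w_n$ must move faster than $\theta_n$, so that imbalances are corrected in time. It must also move slowly enough that its fluctuations bias $\theta_n$ by much less than $\sqrt\varepsilon$. We take

$$\alpha=\varepsilon^{3/4},\qquad \delta=\varepsilon^{1/12}.\tag{7}$$

Since $|\eta_n|\le\delta$, every step size in (6) is $\varepsilon(1+o(1))$. The gains below therefore do not come from slowing the algorithm down.

## 4. Performance with Partial Model Knowledge

We first analyze (6) for general small weights. We then identify the effect of the weights (5), and finally show that the resulting gain is optimal.

### 4.1 Definitions

Let $e_n=\theta_n-\theta^*$ and $n_\varepsilon=\lceil\varepsilon^{-1}\log^2\varepsilon\rceil$. For a symmetric matrix $Q$, let

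$$R(Q)=\int_0^\infty e^{At}Qe^{A^Tt}\,dt,$$

the unique solution of $AR+RA^T+Q=0$. The map $R$ is linear and order preserving, and $\mathrm{Tr}\,R(Q)>0$ for nonzero $Q\succeq0$.

**Definition 4** *A sequence $(Y_n)_{n\ge2n_\varepsilon}$ is negligible if $Y_n=M_n+(v_n-v_{n+1})+\rho_n$, where $M_n$ is a martingale difference and*

$$\|M_n\|_2\le C\varepsilon^{1/12},\qquad\|v_n\|_2\le C\varepsilon^{-5/12},\qquad\|\rho_n\|_2\le C\varepsilon^{7/12}.$$

*We write $Y_n\simeq Y_n'$ if $Y_n-Y_n'$ is negligible.*

Every negligible sequence satisfies

$$\Big\|\varepsilon\sum_{k=2n_\varepsilon}^{n-1}(I+\varepsilon A)^{n-1-k}Y_k\Big\|_2\le C\varepsilon^{7/12}.\tag{8}$$

To see this, use $|(I+\varepsilon A)^j|\le Ce^{-a\varepsilon j}$. The martingale part contributes $C\sqrt\varepsilon\sup\|M_k\|_2$ by orthogonality. The second part contributes $C\varepsilon\sup\|v_k\|_2$ after summation by parts. The last contributes $C\sup\|\rho_k\|_2$.

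We also need (1) with a moving parameter. Let $D^\omega$ be Lipschitz in $\omega$, with $\langle D^\omega\rangle=0$, and let $\xi^\omega,h^\omega$ be its terms in (1). For $\mathcal F_n$-measurable $\omega_n$,

$$D^{\omega_n}_n=\xi^{\omega_n}_n+\big[h^{\omega_n}(x_n)-h^{\omega_{n+1}}(x_{n+1})\big]+\big[h^{\omega_{n+1}}-h^{\omega_n}\big](x_{n+1}).\tag{9}$$

The first term is a martingale difference, the second telescopes, and the third has norm at most $C|\omega_{n+1}-\omega_n|$. Also, $|\xi^\omega|$ and $|h^\omega|$ are at most $C\max_{x,y}|D^\omega(x,y)|$.

### 4.2 Proof of the Performance Improvement

The next two results do not require $P$ to be compatible.

**Lemma 5** *Let Assumption 2 hold. Consider (6) with any $\mathcal F_{n+1}$-measurable $\eta_n$ such that $|\eta_n|\le\delta$ for all $n$, and $\|\eta_n\|_4\le C\varepsilon^{7/24}$ for $n\ge n_\varepsilon$. Then $\|e_n\|_4\le C\varepsilon^{7/24}$ for $n\ge2n_\varepsilon$.*

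**Proof** See Appendix A. ■

**Proposition 6** *In the setting of Lemma 5, suppose that $\eta_nf_n\simeq\psi_n$ for a centered function $\psi$ that does not depend on $\varepsilon$. Put $\zeta=\xi-\psi$, and define*

$$u_{2n_\varepsilon}=0,\qquad u_{n+1}=(I+\varepsilon A)u_n+\varepsilon\zeta_n.$$

*Then, for all $n\ge3n_\varepsilon$,*

$$\|e_n-u_n\|_2\le C\varepsilon^{7/12},\qquad \mathrm E[e_ne_n^T]=\varepsilon R(\langle\zeta\zeta^T\rangle)+O(\varepsilon^{13/12}).$$

**Proof** Write

$$\begin{aligned}(1-\eta_n)F_n(\theta_n)={}&Ae_n+f_n-\eta_nf_n\\&+[\bar g(\theta_n)-Ae_n]-\eta_n[F_n(\theta_n)-f_n]+[F_n(\theta_n)-f_n-\bar g(\theta_n)].\end{aligned}$$

The first two terms on the second line have $L^2$ norms at most $C\|e_n\|_4^2$ and $C\|\eta_n\|_4\|e_n\|_4$. Both are $O(\varepsilon^{7/12})$ by Lemma 5.

For the third term, apply (9) to $D^\theta=F(\theta)-f-\bar g(\theta)$. We have $|D^\theta|\le C|\theta-\theta^*|$ and $\|\theta_{n+1}-\theta_n\|_2\le C\varepsilon$, so this term is negligible too. Finally, $f_n\simeq\xi_n$ by (1). Hence

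$$e_{n+1}=(I+\varepsilon A)e_n+\varepsilon\zeta_n+\varepsilon Y_n$$

with $Y_n$ negligible. The first claim follows from (8), because the contribution of $e_{2n_\varepsilon}$ is at most $Ce^{-a\log^2\varepsilon}$ for $n\ge3n_\varepsilon$.

Let $Q=\langle\zeta\zeta^T\rangle$. By geometric ergodicity, $\mathrm E[\zeta_k\zeta_k^T]=Q+O(\varepsilon)$ for $k\ge2n_\varepsilon$. Orthogonality of the $\zeta_k$ then gives, for $n\ge3n_\varepsilon$,

$$\mathrm E[u_nu_n^T]=\varepsilon R_\varepsilon+O(\varepsilon^2),\qquad R_\varepsilon=\varepsilon\sum_{j\ge0}(I+\varepsilon A)^jQ(I+\varepsilon A^T)^j.$$

The matrix $R_\varepsilon$ is bounded and satisfies $AR_\varepsilon+R_\varepsilon A^T+Q=-\varepsilon AR_\varepsilon A^T$. Thus $R_\varepsilon=R(Q)+O(\varepsilon)$. By Cauchy–Schwarz, replacing $u_n$ by $e_n$ changes the second moment by $O(\varepsilon^{1/2}\varepsilon^{7/12})$. ■

We turn to the weights. With $\Lambda_n=(1-\alpha\delta)I-\alpha c_nc_n^T$, the last line of (5) reads

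$$w_{n+1}=\Lambda_nw_n+\alpha c_n.\tag{10}$$

Note that $0\preceq\Lambda_n\preceq(1-\alpha\delta)I$ and $|I-\Lambda_n|\le C\alpha$.

**Lemma 7** *Let $M_n$ be martingale differences with $|M_n|\le C$. If $v_0=0$ and $v_{n+1}=\Lambda_nv_n+\alpha M_n$, then $\|v_n\|_6\le C\sqrt{\alpha/\delta}=C\varepsilon^{1/3}$ for all $n$.*

**Proof** See Appendix B. ■

Let $c^*=c(\theta^*)$, and define

$$S=\langle c^*c^{*T}\rangle,\qquad B=\langle\xi c^{*T}\rangle S^+,\qquad \Sigma^c=\langle(\xi-Bc^*)(\xi-Bc^*)^T\rangle,$$

where $S^+$ is the pseudoinverse. Thus $Bc^*$ is the least squares projection of $\xi$ on the dictionary. The key step is that the scalar weights subtract exactly this projection.

**Proposition 8** *Let Assumption 2 hold and let $P$ be compatible. For every dictionary, the weights (5) satisfy the hypotheses of Lemma 5, and $\eta_nf_n\simeq Bc_n^*$.*

**Proof** *Step 1: the indicator can be dropped.* By compatibility, $c_n$ and $s_n$ are martingale differences. Lemma 7, followed by (2) applied to $z_n=\sum_{k\le n}(1-\delta)^{n-k}s_k$, gives

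$$\|w_n\|_6\le C\varepsilon^{1/3},\qquad\|z_n\|_6\le C\varepsilon^{1/3}\delta^{-1/2}=C\varepsilon^{7/24}.\tag{11}$$

As $|\eta_n|\le\min(\delta,|z_n|)$, Lemma 5 applies. Moreover,

$$|z_n-\eta_n|\le\delta^{-2}|z_n|\big(|z_n|^2+|w_n|^2\big),$$

and the right side has $L^2$ norm $O(\varepsilon^{17/24})$. Therefore $\eta_nf_n\simeq z_nf_n$.

*Step 2: the trace produces the Poisson solution.* Let $\lambda=1-\delta$, and set

$$\tilde h=\sum_{j\ge0}\lambda^jP^jg,\qquad\tilde\xi(x,y)=f(x,y)+\lambda\tilde h(y)-\tilde h(x).$$

Since $\tilde h=g+\lambda P\tilde h$, the function $\tilde\xi$ is centered. Since $1-\lambda^j\le j\delta$ and $P^jg$ decays geometrically, $\tilde h=h+O(\delta)$ and $\tilde\xi=\xi+O(\delta)$. Substituting $z_n=\lambda z_{n-1}+s_n$ gives the identity

$$z_nf_n=s_n\tilde\xi_n+\big[\lambda z_{n-1}\tilde\xi_n+s_n\tilde h(x_n)\big]+\big[\lambda z_{n-1}\tilde h(x_n)-\lambda z_n\tilde h(x_{n+1})\big].$$

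The first bracket is a martingale difference and the second telescopes. Both are negligible by (11). Hence $z_nf_n\simeq\tilde\xi_nc_n^Tw_n$.

*Step 3: the recursion for $w_n$ performs the regression.* Let

$$B_\delta=\langle\tilde\xi c^{*T}\rangle(S+\delta I)^{-1}.$$

If $Sv=0$, then $c^{*T}v=0$ on all transitions of positive probability. So both $\langle\tilde\xi c^{*T}\rangle$ and $\langle\xi c^{*T}\rangle$ vanish on the kernel of $S$. On the range of $S$ we have $(S+\delta I)^{-1}=S^++O(\delta)$. It follows that $B_\delta=B+O(\delta)$.

Define the matrix valued function

$$H(\theta)=\tilde\xi\,c(\theta)^T-B_\delta\big(c(\theta)c(\theta)^T+\delta I\big).$$

It is bounded and Lipschitz in $\theta$, uniformly in $\varepsilon$, and $\langle H(\theta^*)\rangle=0$. By (10),

$$\begin{aligned}\tilde\xi_nc_n^Tw_n-Bc_n^*={}&(B_\delta c_n-Bc_n^*)+\alpha^{-1}B_\delta(w_n-w_{n+1})\\&+[H_n(\theta_n)-H_n(\theta^*)]w_n+H_n(\theta^*)w_n.\end{aligned}$$

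Each of the four terms on the right is negligible:

- The first is a martingale difference with $L^2$ norm at most $C(\delta+\|e_n\|_2)\le C\varepsilon^{1/12}$.
- The second telescopes, and $\alpha^{-1}\|w_n\|_2\le C\varepsilon^{-5/12}$.
- The third has $L^2$ norm at most $C\|e_n\|_4\|w_n\|_4\le C\varepsilon^{5/8}$.
- For the fourth, apply (9) to $D^w=H(\theta^*)w$, using (11) and $\|w_{n+1}-w_n\|_2\le C\varepsilon^{3/4}$.

Together with Steps 1 and 2, this proves the claim. ■

We can now state the main result.

**Theorem 9** *Let Assumption 2 hold and let $P$ be compatible. For every dictionary, all sufficiently small $\varepsilon$, and all $n\ge3n_\varepsilon$, the CPM iteration (5)–(7) satisfies*

$$\mathrm E\big[(\theta_n-\theta^*)(\theta_n-\theta^*)^T\big]=\varepsilon R(\Sigma^c)+O(\varepsilon^{13/12}).\tag{12}$$

*The model free and IPM iterations satisfy (12) with $\Sigma$ and $\Sigma^K$, respectively, in place of $\Sigma^c$. Furthermore:*

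*(a) For the compact dictionary, $\Sigma^c\preceq\Sigma$ and $\Sigma^c\preceq\Sigma^K$.*

*(b) For the complete dictionary, $\Sigma^c=\Sigma^*$. Consequently, with $\mathrm{MSE}=\mathrm E|\theta_n-\theta^*|^2$,*

$$\begin{aligned}\mathrm{MSE}_{\rm free}-\mathrm{MSE}_{\rm CPM}&=\varepsilon\,\mathrm{Tr}\,R(\mathcal V[f+h'])+O(\varepsilon^{13/12}),\\ \mathrm{MSE}_{\rm IPM}-\mathrm{MSE}_{\rm CPM}&=\varepsilon\,\mathrm{Tr}\,R(\mathcal V[h'])+O(\varepsilon^{13/12}).\end{aligned}$$

*Each leading coefficient is positive exactly when the corresponding function, $f+h'$ or $h'$, has nonzero covariance on some block of positive probability.*

**Proof** Equation (12) follows from Propositions 6 and 8. For the other two iterations, apply Proposition 6 with $\eta_n=0$ to $F$ and to $\mathrm E_KF$, which have the same $\bar g$.

The residual $\xi-Bc^*$ is orthogonal to $c^*$. Hence, for every matrix $B'$,

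$$\langle(\xi-B'c^*)(\xi-B'c^*)^T\rangle=\Sigma^c+(B'-B)S(B'-B)^T.$$

For the compact dictionary, the left side is $\Sigma$ when $B'=0$. By Lemma 1, it is $\Sigma^K$ when $B'=(1+|\theta^*|)I$. This proves (a).

The coordinates of the complete dictionary span the range of the orthogonal projection $I-\mathrm E_K$. Thus $\xi-Bc^*=\mathrm E_K\xi$ on all transitions of positive probability. Part (b) now follows from Lemma 1 and the properties of $R$. ■

For table based TD(0), Bellman's equation gives $g=0$, so $h=0$. With one known set per state, $\mathcal V[f]$ is then diagonal, with entries $\gamma^2\pi(x)P(K_x|x)\mathrm{Var}_{K_x}[\theta^*]$. This is the matrix $\Delta_\Sigma$ of Tamar et al., so their theorem is the special case $\Phi=I$ of the comparison above.

We also have $g=0$ when the value function lies in the span of the features, and for table based Q-learning. In these cases Theorem 9 shows that IPM itself attains $\Sigma^*$.

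### 4.3 Optimality of the Gain

A constant step size error can always be lowered by reducing $\varepsilon$. To compare CPM with arbitrary estimators, we therefore fix the number $n$ of transitions and average the iterates, following Polyak and Juditsky (1992). Run CPM with the complete dictionary and $\varepsilon=n^{-12/13}$, and let $\bar\theta_n$ be the average of $\theta_k$ over $3n_\varepsilon\le k<n$.

Fix the initial state. Let $\mathcal N_\kappa$ be the set of compatible transition matrices that have the same zero entries as $P$, and differ from it by at most $\kappa$ in each entry. For a sequence of estimators $\hat\theta_n(x_0,\dots,x_n)$, define the local risk

$$\mathcal R(\hat\theta)=\lim_{\kappa\downarrow0}\ \liminf_{n\to\infty}\ \sup_{P'\in\mathcal N_\kappa}n\,\mathrm E_{P'}|\hat\theta_n-\theta^*(P')|^2.$$

The estimators may use the rewards, the features and the partial model in any way.

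**Theorem 10** *Consider TD(0) as in (4), with $P$ compatible. Every sequence of estimators satisfies*

$$\mathcal R(\hat\theta)\ \ge\ \mathrm{Tr}\big(A^{-1}\Sigma^*A^{-T}\big)\ =\ \mathcal R(\bar\theta).$$

*The equality also holds with $\limsup$ in place of $\liminf$.*

**Proof** See Appendix C. ■

## 5. An Incorrect Partial Model

An error in $q$ generally moves the limit point of IPM. Tamar et al. bound this shift, and guarantee an improvement if the error is small enough for the step size in use. For a fixed error, however, the shift persists as $\varepsilon\to0$. In CPM, an incorrect model drives $w_n$ away from zero, and the indicator in (5) turns the correction off.

**Theorem 11** *Let Assumption 2 hold, and suppose that $P$ is not compatible. For all sufficiently small $\varepsilon$ and all $n\ge3n_\varepsilon$, CPM with the complete dictionary satisfies*

$$\mathrm E[e_ne_n^T]=\varepsilon R(\Sigma)+O(\varepsilon^{13/12}),$$

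*which is the expansion of the model free iteration.*

**Proof** The $(i,j)$ coordinate of $\langle c\rangle$ is

$$\pi(i)\big(P(j|i)-P(K(i,j)|i)\,q(j|i)\big),$$

so $\langle c\rangle\ne0$. This vector is orthogonal to the kernel of $S=\langle cc^T\rangle$. Therefore $w^\circ=(S+\delta I)^{-1}\langle c\rangle$ satisfies $a\le|w^\circ|\le C$.

The function $b=c-(cc^T+\delta I)w^\circ$ is bounded uniformly in $\varepsilon$ and has $\langle b\rangle=0$. By (10),

$$w_{n+1}-w^\circ=\Lambda_n(w_n-w^\circ)+\alpha b_n.$$

Put $v_n=w_n-w^\circ+\alpha h_b(x_n)$. Applying (1) to $b$ gives

$$v_{n+1}=\Lambda_nv_n+\alpha(\xi_b)_n+\alpha(I-\Lambda_n)h_b(x_n).$$

By linearity, we can bound separately the effects of $v_0$, of the martingale differences (using Lemma 7), and of the last term, which is $O(\alpha^2)$. This yields

$$\|v_n\|_6\le C(1-\alpha\delta)^n+C\varepsilon^{1/3}+C\alpha/\delta.$$

Thus $\|w_n-w^\circ\|_6\le C\varepsilon^{1/3}$ for $n\ge n_\varepsilon$. Since $|w^\circ|\ge a$ and $\delta\to0$, Markov's inequality gives

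$$\Pr(\eta_n\ne0)\le\Pr(|w_n|\le\delta)\le C\varepsilon^2.$$

Hence $\|\eta_n\|_4\le C\sqrt\varepsilon$ and $\|\eta_nf_n\|_2\le C\varepsilon$. Proposition 6 applies with $\psi=0$. ■

## 6. Two Examples

The following examples explain why an auxiliary recursion is needed. Both hold for every $\gamma\in(0,1)$, and errors are measured at times $n\ge3n_\varepsilon$.

### 6.1 IPM with Function Approximation

**Proposition 12** *There is a two-state problem, with one feature and a correct partial model, on which TD(0) and CPM have MSE $O(\varepsilon^{7/6})$, while IPM has MSE*

$$\frac{\gamma^2}{4(6-5\gamma)}\,\varepsilon+O(\varepsilon^{13/12}).$$

**Proof** From state 1, move to state 1 or 2 with known equal probabilities. From state 2, move to state 1. Take

$$\phi=(1,2),\qquad r=(1-\gamma,\ 2-3\gamma/2).$$

The transitions $(1,1),(1,2),(2,1)$ each have stationary probability $1/3$. At $\theta=1$, the update (4) takes the values $0,\gamma,-\gamma$ on them. Thus $\theta^*=1$, and $A=(5\gamma-6)/3$.

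On these transitions $f(x,y)=v(x)-v(y)$ with $v=(\gamma,0)$. So $\xi=0$ there, $B=0$, and $h(1)-h(2)=\gamma$. For TD(0) and CPM we get $u_n=0$ in Proposition 6, which gives the first claim. By Lemma 1, $\Sigma^K=\frac23\cdot\frac{\gamma^2}{4}$. The second claim follows from $R(\Sigma^K)=\Sigma^K/(2|A|)$. ■

### 6.2 Memoryless Rules

A *memoryless rule* is an iteration (3) in which $F$ is replaced by a function $G(\theta,x,y)$, Lipschitz in $\theta$ and independent of $\varepsilon$ and $P$. We require it to preserve the mean dynamics: $\langle G(\theta)\rangle=\langle F(\theta)\rangle$ for all $\theta$, under every ergodic compatible transition matrix. IPM is such a rule.

**Proposition 13** *There are five states, a reward, a feature, a partial model, and compatible chains $P_p$, $|p|<1$, with the following property. Up to $o(\varepsilon)$ terms, the MSEs of TD(0) and of CPM with the complete dictionary are*

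$$\frac{\varepsilon}{7(1-\gamma)}\qquad\text{and}\qquad\frac{(1-p^2)\,\varepsilon}{7(1-\gamma)},$$

*whereas every memoryless rule has MSE at least that of TD(0) on one of $P_p$ and $P_{-p}$.*

**Proof** Let the states be $0,\dots,4$, with $\phi\equiv1$ and $r=(0,0,0,1,-1)$. From state 0, move to $0$, $1$ or $2$ with equal probabilities. From states 3 and 4, return to 0. Finally, let

$$P_p(3|1)=P_p(4|2)=\tfrac{1+p}2,\qquad P_p(4|1)=P_p(3|2)=\tfrac{1-p}2.$$

The only non-singleton block is $\{1,2\}$ at state 0, with equal weights.

Here $\pi=(3,1,1,1,1)/7$, $\theta^*=0$, $A=-(1-\gamma)$ and $h=(0,p,-p,1,-1)$. We have $\xi(0,1)=p$ and $\xi(0,2)=-p$. The conditional variance of $\xi$ is $1-p^2$ at states 1 and 2, and $\xi$ vanishes on the remaining possible transitions. Thus $\Sigma=\frac27$ and $\Sigma^*=\frac27(1-p^2)$, and Theorem 9 gives the two stated errors.

Let $G$ be a memoryless rule, and put $D=G(0)-F(0)$. The uniform transition matrix is compatible. Let $\xi_D^\circ$ and $h_D^\circ$ be the terms of (1) under that matrix. The mean of $D$ is zero under every ergodic compatible matrix, so identity (14) of Appendix C, with score $\mathrm E_K\xi_D^\circ$, shows that $\mathrm E_K\xi^\circ_D=0$. This holds on all transitions, because the uniform matrix has full support. Hence, for some number $\beta$,

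$$D(x,y)=\beta\big(\mathbf 1_{(0,1)}-\mathbf 1_{(0,2)}\big)(x,y)+h_D^\circ(x)-h_D^\circ(y).$$

Under $P_p$, it follows that $\xi_{G(0)}=\xi+\beta(\mathbf 1_{(0,1)}-\mathbf 1_{(0,2)})$. Its variance is

$$\tfrac27\big(1-p^2+(p+\beta)^2\big)=\tfrac27\big(1+2\beta p+\beta^2\big).$$

This is at least $\frac27$ for one of the two signs of $p$. Proposition 6, applied to $G$ with $\eta_n=0$, completes the proof. ■

## 7. Discussion and Future Work

A partial model carries information about the current update and about the states that will be visited afterwards. With a table, only the first kind affects the leading error. With FA both do, and a single scalar weight captures both without estimating the unknown transitions or solving a Poisson equation.

The results have three limitations. First, like the theorem they extend, they are statements about small step sizes. The remainder in (12) is smaller than $\varepsilon$ only by a factor $\varepsilon^{1/12}$. We have not optimized this exponent, and we make no claim about performance at practical step sizes. Second, Theorem 11 concerns a fixed incorrect model, and its constants are not uniform as the model error tends to zero. Third, the sampling chain does not depend on $\theta$, so policy gradient methods are not covered. Extending the weights to that setting is a natural next step.

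## Appendix A. Proof of Lemma 5

Choose $T$ so that the flow of $\bar g$ contracts the distance to $\theta^*$ by a factor of at least 4 at all times $t\ge T$. Let $N=\lceil T/\varepsilon\rceil$, and fix $n$. Since $F$ grows at most linearly and $|\eta_k|\le1$,

$$1+|e_k|\le C(1+|e_n|),\qquad|\theta_{k+1}-\theta_k|\le C\varepsilon(1+|e_n|)\qquad(n\le k\le n+N).$$

Write $\theta_{k+1}=\theta_k+\varepsilon\bar g(\theta_k)+\varepsilon Y_k$, where

$$Y_k=[F_k(\theta_k)-\bar g(\theta_k)]-\eta_kF_k(\theta_k).$$

Apply (9) to the bracket, and bound its martingale part by (2). For the last term, use $|\eta_kF_k(\theta_k)|\le C(|\eta_k|+\delta|e_n|)$. For all $j\le N$ this gives

$$\Big\|\varepsilon\sum_{k=n}^{n+j-1}Y_k\Big\|_4\le C\Delta_n,\qquad\Delta_n=(\sqrt\varepsilon+\delta)\|e_n\|_4+\sqrt\varepsilon+\sup_{k\ge n}\|\eta_k\|_4.$$

Let $\vartheta$ solve the differential equation with $\vartheta(0)=\theta_n$. Its values at multiples of $\varepsilon$ satisfy the Euler recursion with error at most $C\varepsilon^2|e_n|$ per step. The discrete Gronwall inequality in $L^4$ therefore gives $\|\theta_{n+N}-\vartheta(N\varepsilon)\|_4\le C\Delta_n$. Since $|\vartheta(N\varepsilon)-\theta^*|\le|e_n|/4$, for small $\varepsilon$ we obtain

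$$\|e_{n+N}\|_4\le\tfrac12\|e_n\|_4+C\sqrt\varepsilon+C\sup_{k\ge n}\|\eta_k\|_4.\tag{13}$$

Iterating (13) from times in $[0,N)$, with $|\eta_k|\le\delta$, shows that $\sup_n\|e_n\|_4\le C$. Iterating it again from times in $[n_\varepsilon,n_\varepsilon+N)$ gives

$$\|e_n\|_4\le C\,2^{-(n-n_\varepsilon)/N}+C\varepsilon^{7/24}.$$

For $n\ge2n_\varepsilon$, the first term is at most $Ce^{-a\log^2\varepsilon}$. ■

## Appendix B. Proof of Lemma 7

The bounds on $\Lambda_n$ that follow (10) give

$$|v_{n+1}|^2\le(1-\alpha\delta)^2|v_n|^2+2\alpha M_n^Tv_n+C\alpha^2(1+|v_n|^2).$$

Since $\alpha/\delta\to0$, for small $\varepsilon$ this implies

$$|v_{n+1}|^2\le(1-\alpha\delta)|v_n|^2+2\alpha M_n^Tv_n+C\alpha^2.$$

Unrolling the recursion,

$$|v_n|^2\le C\frac\alpha\delta+2\alpha\sum_{k<n}(1-\alpha\delta)^{n-1-k}M_k^Tv_k.$$

The summands are martingale differences, because $v_k$ is $\mathcal F_k$-measurable. Let $\mu_n=\max_{k\le n}\|v_k\|_6$, which is finite. Taking $L^3$ norms and using (2),

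$$\mu_n^2\le C\alpha/\delta+C\sqrt{\alpha/\delta}\,\mu_n.$$

Hence $\mu_n\le C\sqrt{\alpha/\delta}$. ■

## Appendix C. Proof of Theorem 10

### C.1 Compatible Perturbations

Let $\mathcal T$ be the space of centered scalar functions fixed by $\mathrm E_K$. We identify functions that agree on all transitions of positive probability. For a vector $\sigma$ of elements of $\mathcal T$, called a score, define

$$P^t(y|x)=P(y|x)\big(1+t^T\sigma(x,y)\big).$$

For small $t$, this is a transition matrix with the same zero entries as $P$. It is compatible because $\sigma$ is constant on blocks. Let $\pi_t$ be its stationary distribution and $\langle\cdot\rangle_t$ its stationary mean.

Take $\langle\cdot\rangle_t$ in (1). The difference $h_D(x)-h_D(y)$ has mean zero, and $\xi_D$ is centered under $P$. Since $\pi_t$ is smooth in $t$,

$$\langle D\rangle_t-\langle D\rangle=\sum_{x,y}\pi_t(x)P(y|x)\,\xi_D(x,y)\,\sigma(x,y)^Tt=\langle\xi_D\sigma^T\rangle t+O(|t|^2).\tag{14}$$

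### C.2 The Lower Bound

The coordinates of $\mathrm E_K\xi$ lie in $\mathcal T$. If $\mathcal T=\{0\}$, then $\Sigma^*=0$ and the bound is trivial. Otherwise, let $\sigma$ be an orthonormal basis of $\mathcal T$.

The TD fixed point $\tau(t)=\theta^*(P^t)$ solves a nonsingular linear system with smooth coefficients. Differentiating $\langle F(\tau(t))\rangle_t=0$ and using (14), its Jacobian $J(t)$ satisfies

$$J(0)=-A^{-1}\langle\xi\sigma^T\rangle=-A^{-1}\langle(\mathrm E_K\xi)\sigma^T\rangle.$$

By Parseval's identity, $J(0)J(0)^T=A^{-1}\Sigma^*A^{-T}$.

We now use the van Trees argument (Gill and Levit, 1995). Fix $\kappa$. Draw $t$ from a density $\nu$ that is the square of a smooth function, supported on a small ball around zero on which $P^t\in\mathcal N_\kappa$. Let $\ell$ be the gradient in $t$ of the joint log density of $t$ and the trajectory:

$$\ell=\nabla\log\nu(t)+\sum_{k<n}\frac{\sigma_k}{1+t^T\sigma_k}.$$

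Given $t$, the summands are martingale differences. The chains $P^t$ mix uniformly on the ball, so

$$\mathrm E[\ell\ell^T]=n\bar I+O(1),\qquad\bar I=\int\Big\langle\frac{\sigma\sigma^T}{(1+t^T\sigma)^2}\Big\rangle_t\,\nu(t)\,dt.$$

Integration by parts gives

$$\mathrm E[(\hat\theta_n-\tau(t))\ell^T]=\bar J,\qquad\bar J=\int J(t)\nu(t)\,dt.$$

Projecting each coordinate of $\hat\theta_n-\tau(t)$ on the span of the coordinates of $\ell$,

$$\sup_{P'\in\mathcal N_\kappa}\mathrm E_{P'}|\hat\theta_n-\theta^*(P')|^2\ \ge\ \mathrm E|\hat\theta_n-\tau(t)|^2\ \ge\ \mathrm{Tr}\big(\bar J\,(n\bar I+O(1))^{-1}\bar J^T\big).$$

Multiply by $n$ and let $n\to\infty$. Then shrink the support of $\nu$, so that $\bar I\to I$ and $\bar J\to J(0)$. This proves the lower bound.

### C.3 Attainment

Let $N=n-3n_\varepsilon$. Since $n_\varepsilon=O(n^{12/13}\log^2n)$, we have $N/n\to1$. Apply Proposition 6 with $\zeta=\mathrm E_K\xi$. Summing the recursion for $u_k$ over $3n_\varepsilon\le k<n$ gives

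$$\frac1N\sum_ku_k=-\frac{A^{-1}}N\sum_k\zeta_k+\frac{A^{-1}(u_n-u_{3n_\varepsilon})}{N\varepsilon}.$$

As $\|u_k\|_2\le C\sqrt\varepsilon$ and $\|e_k-u_k\|_2\le C\varepsilon^{7/12}$,

$$\Big\|\bar\theta_n-\theta^*+\frac{A^{-1}}N\sum_k\zeta_k\Big\|_2\le C\Big(\varepsilon^{7/12}+\frac1{N\sqrt\varepsilon}\Big)\le Cn^{-7/13}.$$

The right side is $o(n^{-1/2})$. Orthogonality of the $\zeta_k$ and ergodicity now give

$$n\,\mathrm E|\bar\theta_n-\theta^*|^2\to\mathrm{Tr}\big(A^{-1}\Sigma^*A^{-T}\big).$$

It remains to check that this convergence is uniform on a small $\mathcal N_\kappa$. The constants in our proofs depend on the transition matrix only through a geometric mixing bound, the stability bounds for $A$, the size of $\theta^*$, and the smallest positive eigenvalue of $S$. The first three are locally uniform. The kernel of $S$ is determined by the zero entries of the transition matrix, so the rank of $S$ is constant on $\mathcal N_\kappa$. Its smallest positive eigenvalue, if there is one, is therefore locally bounded below. The convergence is thus uniform, and its limit is continuous in $P'$. Letting $\kappa\to0$ completes the proof. ■
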